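# How fast must the penalty parameter decrease in a smooth augmented Lagrangian method?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noll and Thevenet proved that smooth augmented Lagrangian methods converge near a nondegenerate solution while the penalty parameter $p_k$ stays bounded away from zero. We determine what global convergence costs for their first model, with the quadratic-logarithmic penalty function, exact subproblem solutions and the unmodified multiplier update. For smooth convex programs with a coercive objective and a Slater point, the schedule $p_{k+1}=p_k^{\,b}$, $p_1<1$, always gives convergence of the dual values to the optimum if and only if
$$b\ge\frac{7+\sqrt{17}}8=1.3903\ldots$$
Below this order, adaptivity does not help. Every deterministic nonincreasing rule that uses past iterates and multipliers, and keeps $p_{k+1}\ge p_k^{\,b}/c$, fails on a bound-constrained convex program of class $C^\infty$ that satisfies all hypotheses of the local theory. For data of class $C^1$ the critical order is $3/2$.

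## 1. Introduction

This paper concerns the convex program
$$\text{minimize } f(x),\ x\in\mathbb R^n,\qquad\text{subject to } g_i(x)\le0,\ i\in I, \tag{1}$$
with $I$ finite. Its Lagrangian and dual function are
$$L(x,\lambda)=f(x)+\lambda^Tg(x),\qquad d(\lambda)=\inf_xL(x,\lambda),$$
and its optimal value is $d^*$. The first smooth augmented Lagrangian studied by Noll and Thevenet [11] is
$$F_1(x,p,\lambda)=f(x)+p\sum_{i\in I}\lambda_i\,\phi\big(g_i(x)/p\big).$$
Starting from $\lambda^1>0$, the method computes
$$x_{k+1}\in\operatorname*{argmin}_xF_1(x,p_k,\lambda^k),\qquad \lambda^{k+1}_i=\lambda^k_i\,\phi'\big(g_i(x_{k+1})/p_k\big), \tag{2}$$
and then chooses $p_{k+1}\le p_k$. Throughout, $\phi$ is the quadratic-logarithmic function of Ben-Tal and Zibulevsky [3], which is the first of the two choices displayed in [11, (5)]. It is given by $\phi(0)=0$ and
$$\phi'(t)=1+t\quad(t\ge-\tfrac12),\qquad \phi'(t)=\frac1{4|t|}\quad(t\le-\tfrac12). \tag{3}$$

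In [11] the parameter is divided by a constant whenever a progress test fails. The main result there is local: near a nondegenerate solution, $p_k$ is eventually frozen and convergence is linear. One would expect that for convex programs the reductions of $p_k$ bring the iterates into this regime. The classical augmented Lagrangian method needs no reductions at all on convex programs [13], and neither do the exponential method and related entropy-like methods [15, 8, 12].

For (3), the global results we know tie the penalty to the multipliers. Ben-Tal and Zibulevsky [3] give each constraint its own parameter, bounded by a multiple of its multiplier. This covers the second model $F_2$ of [11]; see also [1]. Silva, Eckstein and Humes [14] obtain a general theorem of this kind from a stepsize condition. For a single shared parameter, such conditions read $p_k=O(\min_i\lambda_i^k)$. A multiplier can shrink by a factor of order $p_j$ at each step $j$, so an a priori schedule needs order about $2$ to meet them. We know of no earlier lower bound on the speed at which $p_k$ must decrease.

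Here we find the exact order. Theorem 1 shows that no deterministic rule with $p_k^{\,b}/c\le p_{k+1}\le p_k$ and $b<(7+\sqrt{17})/8$ solves all smooth convex programs. The rule may use all past iterates and multipliers. In the examples, the iterates and all their averages remain infeasible by a fixed amount, and the multipliers converge to a wrong limit. Theorem 2 shows that order $(7+\sqrt{17})/8$ suffices when the gradients are locally Lipschitz, $f$ is coercive and Slater's condition holds. Thus a guarantee for this whole class, by a schedule of fixed order, requires doubly exponential decay of $p_k$. With $p_1=0.1$, the critical schedule already has $p_{10}<10^{-19}$.

These results concern iteration (2) as written. Implementations such as PENNON [9] also modify the multiplier update, and we make no claim about them.

Several of our tools have precedents. We construct the problem while the method runs, as in the resisting oracles of [10]. Bolte and Pauwels [4] produced counterexamples by smooth convex interpolation of prescribed data. Chen, Li and So [5] showed that Bregman methods can stall near nonoptimal boundary points for any finite time; the stalling found here is permanent.

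Section 2 fixes the definitions. The lower bound is proved in Section 3 and the upper bound in Section 4. Section 5 applies the construction to the algorithm of [11] and compares $F_1$ with $F_2$.

## 2. Preparation

### 2.1. Penalty rules

**Definition 1.** *Let $b>1$ and $c\ge1$. A positive sequence $(p_k)$ is* $(b,c)$-slow *if $p_1\le1$ and $p_k^{\,b}/c\le p_{k+1}\le p_k$ for all $k$. It is* $b$-fast *if $p_1<1$ and $p_{k+1}\le p_k^{\,b}$ for all $k$.*

**Definition 2.** *A* penalty rule *is a deterministic map that computes $p_{k+1}$ from $x_2,\dots,x_{k+1}$, $\lambda^1,\dots,\lambda^{k+1}$ and $p_1,\dots,p_k$. It is* $(b,c)$-slow *if its output always lies in $[p_k^{\,b}/c,\,p_k]$.*

In our examples $g(x)=x$ and $f'(x_j)=-\lambda^j$. A rule therefore gains nothing from seeing the constraint values or the first derivatives of the data at the iterates.

### 2.2. Notation

Norms are Euclidean, and $\mathbf 1$ is the vector of ones. The letters $C$ and $\kappa$ denote positive constants that are independent of $k$ and may change from line to line. We write $\ell_k=\log(1/p_k)$.

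Fix a convex function $\theta\in C^\infty(\mathbb R)$ with $\theta(t)=0$ for $t\le-\frac14$ and $\theta(t)=t$ for $t\ge\frac14$. It can be obtained by convolving $\max\{t,0\}$ with an even mollifier. We have $0\le\theta'\le1$, and all higher derivatives of $\theta$ are bounded.

### 2.3. The critical order

We treat two cases together, indexed by $\rho\in\{0,\frac12\}$, with the convention $0^0=1$. Put
$$P_0=1,\qquad P_k=p_kP_{k-1}^{\,\rho},\qquad\text{so that}\qquad \log\frac1{P_k}=\sum_{l=0}^{k-1}\rho^l\ell_{k-l}. \tag{4}$$
If $p_k\le1$ is nonincreasing, then $P_k$ is nonincreasing and $P_k\ge p_1\cdots p_k$. Next put
$$S_\rho(b)=\sum_{l\ge1}(1-\rho^l)\,b^{-l}\qquad(b>1).$$
This function is strictly decreasing, with
$$S_0(b)=\frac1{b-1},\qquad S_{1/2}(b)=\frac b{(b-1)(2b-1)}.$$
The equation $S_\rho(b)=2$ has the root
$$b_0=\frac32,\qquad\text{respectively}\qquad b_{1/2}=\frac{7+\sqrt{17}}8 .$$

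**Remark.** The origin of this equation is as follows. A constraint that has been strictly satisfied for a long time has a multiplier of size about $p_1\cdots p_{k-1}$. We shall see that it can be violated by a fixed amount at step $k$ only if its multiplier is $O(p_kP_k)$. For $\ell_k=b^k$, the two sizes balance when $S_\rho(b)=2$.

### 2.4. Hypotheses

We use the following two classes of programs.

- $(A_0)$ The functions $f,g_i$ are convex and of class $C^1$ on $\mathbb R^n$, $f$ is coercive, and $g(\hat x)<0$ for some $\hat x$.
- $(A_{1/2})$ Hypothesis $(A_0)$ holds, and $f',g_i'$ are locally Lipschitz.

Under $(A_0)$, the function $f$ grows at least linearly, while the penalty terms decrease at most logarithmically. Hence the subproblems in (2) have solutions. Moreover, $d$ is upper semicontinuous, its maximum over $\lambda\ge0$ is $d^*$, and its superlevel sets in $\{\lambda\ge0\}$ are compact.

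The hypotheses $(H_1)$–$(H_3)$ of [11] are second-order sufficiency, strict complementarity and linear independence of the active gradients.

## 3. Divergence below the critical order

We first prescribe the iterates, and then construct an objective for which they solve the subproblems. One group of constraints will be violated in turn, and their multipliers will decay quickly. A second group will have slowly decaying multipliers, which make the prescribed data compatible with convexity.

### 3.1. First steps

**Lemma 1.** *Let $(q_k)_{k\ge2}$ be a bounded sequence of vectors, let $\xi_k\to0$, and put $n_k=\xi_k-\xi_{k+1}$. Suppose there are $w_k>0$ with*
$$n_k^T(q_i-q_j)\ge w_k\qquad\text{whenever } 2\le i\le k<j.$$
*Let $r\in\{1,\infty\}$, and suppose $\sum_k\|n_k\|^sw_k^{1-s}<\infty$ for every integer $s$ with $1\le s\le r$. Then there is a convex function $h$ of class $C^r$ with $h'(q_k)=\xi_k$ for all $k\ge2$.*

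*Proof.* Put
$$c_k=\min_{2\le i\le k}n_k^Tq_i-\frac{w_k}2,\qquad h_k(q)=w_k\,\theta\Big(\frac{n_k^Tq-c_k}{w_k}\Big).$$
The argument of $\theta$ is at least $\frac12$ at $q_j$ for $j\le k$, and at most $-\frac12$ for $j>k$. Hence $h_k'(q_j)=n_k$ for $j\le k$, while $h_k$ vanishes near $q_j$ for $j>k$.

In particular $0\le h_k(q)\le\|n_k\|\,\|q-q_{k+1}\|$. The derivatives of $h_k$ of order $s\ge1$ are bounded by $C_s\|n_k\|^sw_k^{1-s}$. So $h=\sum_kh_k$ is convex and of class $C^r$, and $h'(q_j)=\sum_{k\ge j}n_k=\xi_j$. □

**Lemma 2.**

1. *There is a convex $H\in C^\infty(\mathbb R^2)$ with $H(u,z)=u^2/(2z)$ near the rectangle $Q=[-3,3]\times[1,3]$.*
2. *Let $f_0\in C^r(\mathbb R^n)$ be convex and let $(x_k)$ be bounded. Suppose that a fixed group of coordinates of $x_k$ has the same sum $B>0$ for all $k$. Then there is a convex $f\in C^r(\mathbb R^n)$ that agrees with $f_0$ near every $x_k$, grows at least quadratically, and satisfies $f'(0)<0$ componentwise.*

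*Proof.* 1) We use a smooth maximum, as in [2]. The function $H_0=u^2/(2z)$ is convex on $\{z>0\}$. Choose concentric closed discs $D_1,D_2$ with
$$Q\subset\operatorname{int}D_1,\qquad D_1\subset\operatorname{int}D_2,\qquad D_2\subset\{z>0\}.$$
Let $K$ be a convex quadratic that is negative inside $D_1$ and positive outside. After scaling $K$, we have $K\le H_0-1$ near $Q$ and $K\ge H_0+1$ near $\partial D_2$.

Put $H=K+\theta(H_0-K)$ on $D_2$ and $H=K$ elsewhere. The map $(\alpha,\beta)\mapsto\beta+\theta(\alpha-\beta)$ is convex and nondecreasing in each argument. So $H$ is smooth and locally convex, hence convex, and it equals $H_0$ near $Q$.

2) Let $e$ have entries $2/B$ on the given group and a small positive entry elsewhere, so that $e^Tx_k\ge1$ for all $k$. Take
$$f(x)=f_0(x)+R\,\theta\big(\tfrac12-e^Tx\big)+\theta\big(\|x\|^2-R\big).$$
For large $R$, both added terms vanish near the $x_k$, and $f'(0)=f_0'(0)-Re<0$. □

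We now describe the constraints that are violated in turn. Let $1<b<b_\rho$. Since $S_\rho(b)>2$, there are $m\ge4$ and $\epsilon>0$ with
$$\sum_{l=1}^{m-1}(1-\rho^l)b^{-l}\ge2+\epsilon. \tag{5}$$
For $B\ge1$ define $v_{k+1},\mu^{k+1}\in\mathbb R^m$ by $\mu^1=\mathbf 1$ and
$$v_{k+1,i}=\begin{cases}mB,& i\equiv k \pmod m,\\ -B,&\text{otherwise,}\end{cases}\qquad \mu_i^{k+1}=\mu_i^k\,\phi'(v_{k+1,i}/p_k). \tag{6}$$
The coordinates of each $v_k$ sum to $B$.

**Lemma 3.** *Fix $\rho$, $1<b<b_\rho$, $c$ and $p_1$. There are $B\ge\max\{m,100\}$ and $C$ such that, for every $(b,c)$-slow sequence starting at $p_1$,*
$$\|\mu^{k+1}\|\le C\,100^{-k}P_k\qquad(k\ge1).$$

*Proof.* 1) Choose $B\ge\max\{m,100\}$ with $B^{b-1}\ge c$ and $B^{\epsilon/m}\ge100$. The numbers $L_k=\log(B/p_k)$ then satisfy
$$\log B\le L_k\le L_{k+1}\le bL_k.$$

2) At step $j$, the multiplier $\mu_i$ is multiplied by at most $(m+1)e^{L_j}$ if $j\equiv i\pmod m$, and by $\frac14e^{-L_j}$ otherwise. Since $(m+1)4^{1-m}\le1$, the constant factors have product at most $m+1$.

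The steps with $j\equiv i$ are $m$ apart and $L_j$ is nondecreasing. The sum of their $L_j$ is therefore largest when step $k$ is one of them. Using (4) and $\ell_j\le L_j$, we obtain
$$\log\frac{\mu_i^{k+1}}{P_k}\le\log(m+1)-\Bigg[\sum_{l=0}^{k-1}(1-\rho^l)L_{k-l}-2\sum_{\substack{0\le l<k\\ m\mid l}}L_{k-l}\Bigg].$$

3) Split the range of $l$ into consecutive blocks of length $m$. By (5), a complete block starting at $l=jm$ contributes to the bracket at least
$$\Big(\sum_{l=1}^{m-1}(1-\rho^l)b^{-l}-2\Big)L_{k-jm}\ge\epsilon\log B .$$
An incomplete last block contributes at least $-2L_m\ge-2b^mL_1$. The bracket is thus at least
$$\lfloor k/m\rfloor\,\epsilon\log B-2b^mL_1\ge k\log100-C,$$
with $C$ independent of the sequence. □

### 3.2. A slowly decaying multiplier

In the smooth case we use the term $u^2/(2z)$ together with the constraint $u\le0$. If that constraint has multiplier $a$, then stationarity gives $u=-za$, and the term has slope $-a^2/2$ in $z$. We balance most of this slope against a flat function of $z$. As a result, $z$ moves by comparatively large amounts even when $a$ is extremely small, and this permits interpolation of class $C^\infty$.

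**Lemma 4.** *Let $\rho=\frac12$ and $b<2$, and let $(p_k)$ be $(b,c)$-slow. Put $a_1=1$. For $k\ge2$ the equations*
$$a_k=a_{k-1}\,\phi'\Big(-\frac{(1+t_k)a_k}{p_{k-1}}\Big),\qquad e^{-1/t_k}=\frac{a_k^2}2-\eta_k,\qquad \eta_k=16^{-k}a_k^2, \tag{7}$$
*determine $a_k\in(0,a_{k-1})$ and $t_k\in(0,2)$. We have $a_k\to0$ and $\gamma_k:=t_k-t_{k+1}>0$. Moreover,*
$$\eta_k\gamma_k\ge\kappa\,100^{-k}P_{k-1},\qquad \sum_k\eta_k\gamma_k^{1-s}<\infty\quad(s=1,2,\dots), \tag{8}$$
*where $\kappa>0$ depends only on $b,c,p_1$.*

*Proof.* 1) The last two equations in (7) define $t_k\in(0,1/\log2)$ as an increasing continuous function of $a_k\in(0,1]$. The right-hand side of the first equation is then decreasing in $a_k$ and tends to $a_{k-1}$ as $a_k\to0$. Hence there is a unique root in $(0,a_{k-1})$.

2) By (3), we have $(1+4s)^{-1}\le\phi'(-s)\le(1+s)^{-1}$ for $s\ge0$. With $s_{k+1}=a_{k+1}/p_k$ this gives
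$$1+s_{k+1}\le\frac{a_k}{a_{k+1}}\le1+12s_{k+1}. \tag{9}$$
Put $s_1=1$. Then $s_k\le a_k/p_k\le s_{k+1}(1+12s_{k+1})$, which implies $1/s_{k+1}\le1/s_k+12$. Hence $1/s_{k+1}\le13k$. Substituting in (9),
$$\frac{a_k}{a_{k+1}}\ge1+\frac1{13k},\qquad a_{k+1}^2\ge\frac{a_kp_k}{25k}.$$
The first estimate shows that $a_k\to0$. The second gives, by (4) and induction,
$$a_k^2\ge\frac{P_{k-1}}{(25k)^2}. \tag{10}$$

3) For $k\ge2$,
$$\frac1{t_{k+1}}-\frac1{t_k}\ge2\log\Big(1+\frac1{13k}\Big)+\log\big(1-2\cdot16^{-k}\big)\ge\frac1{7k}-4\cdot16^{-k}\ge\frac1{10k}.$$
Therefore
$$\gamma_k\ge\frac{t_k^2}{10k+t_k}\ge\frac{t_k^2}{11k}. \tag{11}$$
Since $a_k^2\le4e^{-1/t_k}$, the sequence $a_k^2t_k^{-2(s-1)}$ is bounded for each $s$. With (11), this proves the summability in (8).

4) Slowness gives $\ell_k\le Cb^k\le C2^k$, and (4) gives $\log(1/P_{k-1})\le2\ell_{k-1}$. By (10),
$$1/t_k\le\log(4/a_k^2)\le C2^k .$$
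Now (10) and (11) yield $\eta_k\gamma_k\ge\kappa\,64^{-k}k^{-3}P_{k-1}$, which implies the first part of (8). □

We can now prove the lower bound.

**Theorem 1.** *Let $\rho\in\{0,\frac12\}$, $1<b<b_\rho$, $c\ge1$ and $0<p_1\le1$. There is a dimension $n$ such that, for every $(b,c)$-slow penalty rule, there is a coercive convex $f:\mathbb R^n\to\mathbb R$ with the properties below. The function $f$ is of class $C^\infty$ if $\rho=\frac12$, and of class $C^1$ if $\rho=0$. The properties refer to the program*
$$\text{minimize } f(x)\quad\text{subject to } x\le0 \tag{12}$$
*and to method (2) with the given rule, started at $\lambda^1=\mathbf 1$ and $p_1$.*

1. *The unique solution is $x^*=0$, and its unique multiplier $\lambda^*$ is strictly positive. If $\rho=\frac12$, hypotheses $(H_1)$–$(H_3)$ hold.*
2. *Every subproblem has a unique solution.*
3. *Every point of the convex hull of $x_2,x_3,\dots$ violates some constraint by at least $1$.*
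4. *We have $\lambda^k\to0$ and $\lim_kd(\lambda^k)<d^*$.*

*Proof.* Choose $m$ as in (5) and $B$ as in Lemma 3. We prescribe $x_{k+1}$ and $\lambda^{k+1}$ as functions of $p_1,\dots,p_k$, and let the rule compute $p_{k+1}$. The resulting sequence $(p_k)$ is $(b,c)$-slow. The integer $N$ below will be chosen uniformly over all such sequences, so the dimension is fixed before the rule is run.

1) *Iterates for $\rho=\frac12$.* Write $x=(u,y,v)\in\mathbb R^N\times\mathbb R\times\mathbb R^m$. Using (6) and (7), put for $k\ge2$
$$x_k=\big(-(1+t_k)a_k\mathbf 1,\ y_k,\ v_k\big),\qquad y_k=t_k-B-2,\qquad \lambda^k=(a_k\mathbf 1,\ \nu_k,\ \mu^k).$$
Here $\nu_1=1$ and $\nu_k=\nu_{k-1}\phi'(y_k/p_{k-1})$. These sequences obey the multiplier update in (2).

Since $y_k<-B\le-100$, we have $\nu_{k+1}\le100^{-k}p_1\cdots p_k\le100^{-k}P_k$. Write $\hat\mu^k=(\nu_k,\mu^k)$. Lemma 3 and (8) give
$$\|\hat\mu^k\|+\|\hat\mu^{k+1}\|\le C_1\eta_k\gamma_k\qquad(k\ge2), \tag{13}$$
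with $C_1$ depending only on $b,c,p_1$.

2) *Objective for $\rho=\frac12$.* We apply Lemma 1 to
$$q_k=(y_k,v_k),\qquad \xi_k=(N\eta_k,0)-\hat\mu^k .$$
The set of the $q_k$ has diameter at most $D=2+2(m+1)B$. Also $\eta_k-\eta_{k+1}\ge\eta_k/2$. For $2\le i\le k<j$, estimate (13) therefore gives
$$n_k^T(q_i-q_j)\ge N(\eta_k-\eta_{k+1})\gamma_k-C_1D\,\eta_k\gamma_k\ge\big(N/2-C_1D\big)\eta_k\gamma_k .$$
Choose $N\ge2C_1D+2$ and put $w_k=\eta_k\gamma_k$. Since $\|n_k\|\le C\eta_k$, the summability hypothesis follows from (8). We obtain a convex $h\in C^\infty$ with $h'(q_k)=\xi_k$.

Let $G(t)=\int_0^te^{-1/s}\,ds$ for $t>0$, and $G(t)=0$ for $t\le0$. This function is convex and of class $C^\infty$. With $H$ from Lemma 2, define
$$f_0(u,y,v)=\sum_{j=1}^NH(u_j,\,y+B+3)+N\,G(y+B+2)+h(y,v). \tag{14}$$
At $x_k$ the partial derivatives of $f_0$ are
$$\partial_{u_j}f_0=-a_k,\qquad \partial_yf_0=N\Big(-\frac{a_k^2}2+e^{-1/t_k}+\eta_k\Big)-\nu_k=-\nu_k,\qquad \partial_vf_0=-\mu^k .$$
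Thus $f_0'(x_k)=-\lambda^k$ for all $k\ge2$.

3) *The case $\rho=0$.* Now write $x=(u,v)\in\mathbb R^N\times\mathbb R^m$. Put $a_1=1$ and, for $k\ge2$,
$$u_k=-\Big(1+\frac1k\Big)p_{k-1},\qquad a_k=\frac{a_{k-1}}{4(1+1/k)},\qquad x_k=(u_k\mathbf 1,v_k),\qquad\lambda^k=(a_k\mathbf 1,\mu^k).$$
These sequences again obey the multiplier update. We have
$$a_k-a_{k+1}\ge\tfrac12\,6^{-k},\qquad u_{k+1}-u_k\ge\frac{p_{k-1}}{k(k+1)} .$$
Take $q_k=x_k$ and $\xi_k=-\lambda^k$. Here $P_{k-1}=p_{k-1}$, so Lemma 3 gives, for $2\le i\le k<j$,
$$n_k^T(q_i-q_j)\ge p_{k-1}\Big(\frac{N\,6^{-k}}{2k(k+1)}-C\,100^{-k}\Big),$$
with $C$ independent of $N$ and of the sequence. For large $N$ the right-hand side is positive for all $k$. Since $\sum_k\|n_k\|<\infty$, Lemma 1 yields a convex $f_0\in C^1$ with $f_0'(x_k)=-\lambda^k$.

4) *Conclusion.* In both cases, apply Lemma 2(2) to $f_0$ and the group of coordinates $v$. The resulting $f$ still satisfies $f'(x_k)=-\lambda^k$. Hence the gradient of $F_1(\cdot,p_k,\lambda^k)$ at $x_{k+1}$ is $-\lambda^{k+1}+\lambda^{k+1}=0$. This function is strictly convex, so $x_{k+1}$ is its unique minimizer. By induction, the method generates exactly the prescribed sequences. This proves item 2.

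Since $f'(0)<0$, convexity gives $f(x)>f(0)$ for every feasible $x\ne0$. The multiplier is $\lambda^*=-f'(0)>0$. The constraint gradients are independent and the critical cone is $\{0\}$. This proves item 1.

On the convex hull of the iterates, the $m$ coordinates of $v$ sum to $B\ge m$, which gives item 3.

Finally, $\lambda^k\to0$ by construction. Quadratic growth of $f$ makes $d$ finite everywhere, and hence continuous. So $d(\lambda^k)\to d(0)=\min f$. This is less than $f(0)=d^*$ because $f'(0)\neq0$. □

## 4. Convergence at and above the critical order

Throughout this section, $(A_0)$ holds, $\lambda^1>0$, and $p_k<1$ is nonincreasing with limit $0$.

### 4.1. First steps

For $\mu\ge0$ and $\lambda>0$ put
$$\chi^2(\mu,\lambda)=\sum_{i\in I}\frac{(\mu_i-\lambda_i)^2}{\lambda_i}.$$

**Lemma 5.** *For every $\mu\ge0$,*
$$d(\mu)\le L(x_{k+1},\mu)\le d(\lambda^{k+1})+\frac{p_k}4\chi^2(\mu,\lambda^k). \tag{15}$$
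*If in addition $d(\mu)\ge d(\lambda^{k+1})$, then for every $i\in I$,*
$$g_i(x_{k+1})\le p_k\sqrt{\chi^2(\mu,\lambda^k)/\lambda_i^k}. \tag{16}$$

*Proof.* Write $\lambda=\lambda^k$ and $t_i=g_i(x_{k+1})/p_k$. Stationarity in (2) means that $x_{k+1}$ minimizes $L(\cdot,\lambda^{k+1})$. Therefore
$$L(x_{k+1},\mu)-d(\lambda^{k+1})=p_k\sum_iT_i,\qquad T_i=t_i\big(\mu_i-\lambda_i\phi'(t_i)\big).$$
For $t_i\ge-\frac12$,
$$T_i=\frac{(\mu_i-\lambda_i)^2}{4\lambda_i}-\lambda_i\Big(t_i-\frac{\mu_i-\lambda_i}{2\lambda_i}\Big)^2. \tag{17}$$
For $t_i<-\frac12$,
$$T_i=t_i\mu_i+\frac{\lambda_i}4\le\frac{\lambda_i}4-\frac{\mu_i}2\le\frac{(\mu_i-\lambda_i)^2}{4\lambda_i}.$$
Summing gives (15).

If $d(\mu)\ge d(\lambda^{k+1})$, then $\sum_iT_i\ge0$. So for $t_i>0$, the term subtracted in (17) is at most $\chi^2(\mu,\lambda)/4$. Together with $|\mu_i-\lambda_i|\le\sqrt{\lambda_i\chi^2(\mu,\lambda)}$, this gives (16). For $t_i\le0$, estimate (16) is trivial. □

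Taking $\mu=\lambda^k$ in (15) shows that $d(\lambda^k)$ is nondecreasing. Let $d_\infty\le d^*$ be its limit, and put
$$\varepsilon_k=d_\infty-d(\lambda^k),\qquad X_k=\inf\{\chi^2(\mu,\lambda^k):\mu\ge0,\ d(\mu)\ge d_\infty\}.$$

**Lemma 6.** *The sequences $x_k$ and $\lambda^k$ are bounded, $\limsup_k f(x_k)\le d_\infty$, and $X_k\to0$. Moreover,*
$$\varepsilon_{k+1}\le\tfrac14p_kX_k,\qquad g_i(x_{k+1})\le p_k\sqrt{X_k/\lambda_i^k}. \tag{18}$$

*Proof.* The multipliers lie in a compact superlevel set of $d$ for $k\ge2$. Taking $\mu=0$ in (15) gives
$$f(x_{k+1})\le d_\infty+\frac{p_k}4\sum_i\lambda_i^k .$$
This proves the bound on $\limsup f(x_k)$. Coercivity then bounds $x_k$.

Every subsequence of $\lambda^k$ has a further subsequence converging to some $\bar\lambda$. Upper semicontinuity gives $d(\bar\lambda)\ge d_\infty$, and along this subsequence $\chi^2(\bar\lambda,\lambda^k)\to0$. Hence $X_k\to0$. The estimates (18) follow from Lemma 5. □

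### 4.2. An error bound

The next estimate does not assume that $d_\infty$ is the optimal value.

**Lemma 7.** *Under $(A_\rho)$ we have $p_kX_k\le CP_k$ for all large $k$.*

*Proof.* For $\rho=0$ this follows from $X_k\to0$. Let $\rho=\frac12$.

1) For $J\subset I$, consider program (1) with only the constraints in $J$. Let $x_J$ be a solution and $d_J$ the optimal value. By Slater's condition, $d_J$ is the maximum of $d$ over the $\mu\ge0$ supported in $J$. The maximizers form the nonempty polyhedron
$$\Lambda_J=\{\mu\ge0:\ \mu_i=0\ (i\notin J),\ \ L_x(x_J,\mu)=0,\ \ \mu^Tg(x_J)=0\}.$$
For $\mu\ge0$ in a bounded set, a short gradient step from $x_J$ gives
$$d(\mu)\le L(x_J,\mu)-\kappa\|L_x(x_J,\mu)\|^2,$$
because the gradients are locally Lipschitz. Since $f(x_J)=d_J$ and $g_i(x_J)\le0$ for $i\in J$, it follows that
$$\kappa\|L_x(x_J,\mu)\|^2+\sum_{i\in J}\mu_i|g_i(x_J)|\le d_J-d(\mu)+C\sum_{i\notin J}\mu_i. \tag{19}$$
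There are finitely many $J$, so the constants can be taken independent of $J$.

2) Put $R_k=\sqrt{\varepsilon_k}+p_k$, which tends to $0$, and
$$J=J_k=\{i:\lambda_i^k\ge p_k^2\},\qquad K=K_k=\{i:\lambda_i^k\ge R_k\}\subset J .$$
We claim that $d_K=d_J=d_\infty$ for all large $k$.

Applying (19) to $K$ and $\mu=\lambda^k$ gives $d_K\ge d_\infty-\varepsilon_k-CR_k$. As $d_K$ takes only finitely many values, $d_K\ge d_\infty$ for large $k$.

Now suppose a set $J$ occurs as $J_k$ for infinitely many $k$. Along these $k$, estimate (18) gives $g_i(x_{k+1})\le\sqrt{X_k}\to0$ for $i\in J$. A cluster point of these iterates satisfies the constraints in $J$ and has objective value at most $d_\infty$. Hence $d_J\le d_\infty$. Since $d_K\le d_J$, the claim follows.

3) For large $k$, the claim shows that
$$\Lambda_K=\{\mu\in\Lambda_J:\mu_i=0\ (i\notin K)\}.$$
Apply (19) to $J$ and $\mu=\lambda^k$. Its right-hand side is at most $\varepsilon_k+Cp_k^2\le CR_k^2$. Thus
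$$\|L_x(x_J,\lambda^k)\|+\big|(\lambda^k)^Tg(x_J)\big|+\sum_{i\notin K}\lambda_i^k\le CR_k .$$
These terms are the residuals of $\lambda^k$ in the linear system just given for $\Lambda_K$. Only finitely many such systems occur. Hoffman's bound (Lemma 8 in the Appendix) therefore provides $\mu\in\Lambda_K$ with $\|\mu-\lambda^k\|\le CR_k$.

An index $i\in K$ contributes at most $(CR_k)^2/R_k$ to $\chi^2(\mu,\lambda^k)$. An index $i\notin K$ contributes $\lambda_i^k<R_k$. As $d(\mu)=d_\infty$, we conclude that $X_k\le CR_k$.

4) By (18) and $p_{k+1}\le p_k\le\sqrt{p_kR_k}$, we now have $R_{k+1}\le C\sqrt{p_kR_k}$ for large $k$. Induction with (4) gives $R_k\le C'P_{k-1}^{1/2}$, where $C'\ge C^2$ is large enough to cover the first index. Hence $p_kX_k\le CP_k$. □

**Theorem 2.** *Let $\rho\in\{0,\frac12\}$ and suppose $(A_\rho)$ holds. Let $\lambda^1>0$, and let $(p_k)$ be $b$-fast with $b\ge b_\rho$. Then the sequences generated by (2) are bounded and have the following properties.*

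1. *We have $d(\lambda^k)\to d^*$, and every cluster point of $\lambda^k$ is a Lagrange multiplier of (1).*
2. *At least one cluster point of $x_k$ solves (1).*
3. *If $b>b_\rho$, every cluster point of $x_k$ solves (1).*

*Proof.* 1) Fix $\delta>0$. Say that step $k$ *violates* $i$ if $g_i(x_{k+1})\ge\delta$. Suppose this happens for a large $k$. Then (18) and Lemma 7 give $\lambda_i^k\le Cp_kP_k$, that is,
$$\log\frac1{\lambda_i^k}\ge2\ell_k+\sum_{l=1}^{k-1}\rho^l\ell_{k-l}-C. \tag{20}$$

By Lemma 6, there is $\Gamma\ge1$ with $g_i(x_j)\ge-\Gamma$ for all $i,j$. So step $j$ multiplies $\lambda_i$ by at least $p_j/(4\Gamma)$, and
$$\log\frac1{\lambda_i^k}\le\sum_{l=1}^{k-1}\ell_{k-l}+Ck. \tag{21}$$
Since $\ell_{k-l}\le b^{-l}\ell_k$, estimates (20) and (21) imply
$$2\ell_k\le S_\rho(b)\,\ell_k+Ck. \tag{22}$$

2) If $b>b_\rho$, then $S_\rho(b)<2$. As $\ell_k\ge b^{k-1}\ell_1$, inequality (22) fails for large $k$. Since $\delta$ was arbitrary, every cluster point of $x_k$ is feasible.

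3) Let $b=b_\rho$, and suppose that every sufficiently late step violates some constraint. Among any $|I|+1$ consecutive late steps, two steps $k'<k$ then violate the same constraint $i$.

Step $k'$ multiplies $\lambda_i$ by at least $\delta/p_{k'}$. We may therefore subtract $2\ell_{k'}$ from the right-hand side of (21), and hence of (22). Since $S_\rho(b)=2$, this gives $2\ell_{k'}\le Ck$. That is impossible for large $k$, because $k'\ge k-|I|$.

So for each $\delta>0$, infinitely many steps violate no constraint. Hence $x_k$ has a feasible cluster point.

4) By Lemma 6, a feasible cluster point $\bar x$ satisfies $d^*\le f(\bar x)\le d_\infty\le d^*$. It therefore solves (1), and $d_\infty=d^*$. The statement about the multipliers follows from upper semicontinuity of $d$. □

The schedule $p_{k+1}=p_k^{\,b}$ is both $(b,1)$-slow and $b$-fast, so the two theorems combine as follows.

**Corollary 1.** *Let $0<p_1<1$, $b>1$ and $p_{k+1}=p_k^{\,b}$. Then $d(\lambda^k)\to d^*$ for all programs satisfying $(A_{1/2})$ and all $\lambda^1>0$ if and only if $b\ge(7+\sqrt{17})/8$. The threshold is the same if only bound-constrained programs of class $C^\infty$ are admitted. For the class $(A_0)$ the threshold is $3/2$.*

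## 5. An example

The algorithm of [11] chooses $p_{k+1}\in\{p_k,\,p_k/c\}$ by a test on past iterates and multipliers. For $p_1\le1$, this rule is $(b,c)$-slow for every $b>1$, whatever tolerance the test uses. Theorem 1 therefore applies to it.

Six variables suffice if the initial multiplier may be chosen. For $\rho=\frac12$ and $b=1.01$, condition (5) holds with $m=4$. In the proof of Theorem 1, replace the $N$ copies of $u$ by one variable with multiplier $Na_k$, and replace the sum in (14) by $N\,H(u,y+B+3)$. The rest of the proof is unchanged.

We obtain a convex program (12) in $\mathbb R^6$, of class $C^\infty$ and satisfying $(H_1)$–$(H_3)$. Started at $\lambda^1=(N,1,1,1,1,1)$, the algorithm violates four constraints in turn forever, and $\lambda^k\to0\ne\lambda^*$. This is consistent with the local theorem of [11], since the iterates never enter the neighborhood where it applies.

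Now consider the second model of [11],
$$F_2(x,p,\lambda)=f(x)+p\sum_i\lambda_i^2\,\phi\big(g_i(x)/(p\lambda_i)\big),\qquad\lambda_i^+=\lambda_i\,\phi'\big(g_i(x^+)/(p\lambda_i)\big).$$
Its multipliers converge on the same program for every fixed $p$. Results of this type are due to [3, 1], and we recall the short argument. By (3), the number $s=\phi'(t)$ satisfies
$$t\le s-1,\qquad -ts\le\tfrac12(1-s^2).$$
The computation in Lemma 5 then gives, for $\mu\ge0$,
$$d(\mu)-d(\lambda^{k+1})\le\frac p2\Big(\|\mu-\lambda^k\|^2-\|\mu-\lambda^{k+1}\|^2\Big).$$
Taking $\mu=\lambda^k$ shows that the dual values are nondecreasing. Taking $\mu=\lambda^*$ and summing yields
$$d^*-d(\lambda^{k+1})\le\frac{p\,\|\lambda^1-\lambda^*\|^2}{2k}.$$
Since $\lambda^*$ is unique, $\lambda^k\to\lambda^*$.

Both models can thus keep $p$ fixed near a nondegenerate solution. On the whole class $(A_{1/2})$, however, $F_2$ needs no reduction of $p$, while $F_1$ needs reductions of order $(7+\sqrt{17})/8$.

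## Appendix: Hoffman's error bound

The following result of Hoffman [7] was used in Lemma 7. Deriving dual error bounds from it is a standard technique; compare [6].

**Lemma 8.** *If the polyhedron $\Lambda=\{\mu:A\mu\le a,\ E\mu=e\}$ is nonempty, there is a constant $C$ such that, for all $\mu$,*
$$\operatorname{dist}(\mu,\Lambda)\le C\big(\|\max\{A\mu-a,0\}\|+\|E\mu-e\|\big).$$
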